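# The optimal error of photon-limited phase retrieval for sparse random crystals, in every space group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a sparse random crystal can be recovered from Poisson counts of its Fourier intensities. The crystal has a known space group and about $K$ symmetry-independent atoms, with independent uniform positions in a continuous unit cell and independent bounded weights. The counts are spread over order $N$ reflections, where $K\to\infty$ and $K/N\to0$. For $\alpha K\log(N/K)$ photons, we compute the limiting mutual information and, for all but countably many $\alpha$, the limiting optimal mean squared error up to intrinsic symmetries. Both are given by a one-dimensional minimization. An optimal estimator recovers the substructure of atoms above a critical weight, and the lighter atoms cannot be estimated. For equal atoms and no background, the error drops from $1$ to $0$ at $\alpha\approx2.365$, or at $\alpha\approx1.371$ if the crystal has a center of inversion. The results are information-theoretic: we give no efficient algorithm.

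## 1. Introduction

### 1.1. Problem formulation

The crystallographic phase retrieval problem asks for a sparse periodic signal, given the magnitudes of its Fourier coefficients. An experiment observes these magnitudes only through photon counts. We study the smallest reconstruction error that a given number of photons allows.

**The crystal.** Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. A *space group* is a finite group $G$ of maps $\gamma t=B_\gamma t+a_\gamma$ of $\mathbb T$, with distinct matrices $B_\gamma\in GL_d(\mathbb Z)$ and rational $a_\gamma$. Every crystallographic group has this form modulo its translation lattice, for a suitable origin. We call $G$ *centric* if some $B_\gamma$ equals $-\mathrm{Id}$, and then choose the origin so that $t\mapsto -t$ belongs to $G$. Otherwise $G$ is *acentric*. Put $r=|G|$.

Let $\mu$ be a compactly supported probability measure on $\mathbb R$ with $\mu(\{0\})=0$ and $\int w^2d\mu=1$. Let $(t_j,w_j)_j$ be a Poisson process on $\mathbb T\times\mathbb R$ with intensity $K\,dt\otimes\mu$. The crystal, its structure factors and its intensities are
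$$
X=\sum_jw_j\sum_{\gamma\in G}\delta_{\gamma t_j},\qquad F_X(h)=\frac1{\sqrt{rK}}\int e^{-2\pi ih\cdot t}\,dX(t),\qquad \Lambda_X=|F_X|^2. \tag{1.1}
$$
For a Borel set $W\subset\mathbb R$, the substructure $X^W$ keeps only the atoms with $w_j\in W$.

**The data.** Let $N=R^d$, and let $\nu$ be any probability measure on $\{h\in\mathbb Z^d:0<|h|_\infty\le R\}$ with $\nu(h)\le C_0/N$. Fix $b\ge0$. Given $X$, we observe independent counts
$$
Y_h\sim\mathrm{Poisson}\big(n\,\nu(h)\,(\Lambda_X(h)+b)\big). \tag{1.2}
$$

**The error.** The law of $Y$ is unchanged by the group $D$ of *intrinsic symmetries*, generated by translations, reflection and sign change. These act on $F$ by $F(h)\mapsto e^{-2\pi ih\cdot s}F(h)$, $F\mapsto\overline F$ and $F\mapsto-F$. The optimal error is
$$
\mathrm{err}=\inf_{\widehat F}\ \mathbb E\min_{g\in D}\|\widehat F(Y)-gF_X\|_\nu^2, \tag{1.3}
$$
where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. The estimator $\widehat F$ may use all the parameters of the model. The zero estimator has error $1+o(1)$.

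Throughout, $d,G,\mu,C_0,b$ and $\alpha>0$ are fixed, and
$$
K\to\infty,\qquad L:=\log(N/K)\to\infty,\qquad n=\alpha KL. \tag{1.4}
$$

### 1.2. X-ray crystallography

In an experiment, $K$ counts the atoms in the asymmetric unit and $w_j$ is proportional to the atomic number. The parameter $R$ is the resolution limit, so $N$ is the number of measured reflections up to a constant factor.

The measure $\nu$ is proportional to the squared atomic form factor on the measured reflections. It need not have any symmetry or smoothness, so missing regions of reciprocal space are allowed. The expected number of diffracted photons is $(1+o(1))n$, and $b$ is the relative level of the background. By Parseval's identity, (1.3) is the relative squared error of the electron density map built from the measured reflections. See [6] for background.

### 1.3. Notation

Constants $C$ depend only on the fixed parameters. We set $\zeta=\min(K,L)$ and $\omega=\log\zeta$. The symbol $\tilde O$ hides a factor $\omega^{O(1)}$. Thus $\tilde O(\zeta^{-c})\to0$ for every $c>0$, and $\tilde O(K)=o(KL)$.

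For random functions of $h$, we write $f\approx f'$ if $\mathbb E\sum_h\nu(h)|f(h)-f'(h)|\to0$. Conditional expectations preserve this relation. In statements about convergence in law or in probability, $h$ is drawn from $\nu$ independently of everything else.

Entropy $H$ and mutual information $I$ are measured in nats. *Side information* means a discrete random variable of finite entropy, with an arbitrary joint law with $X$.

## 2. Contribution and perspective

Let $\xi$ be a standard Gaussian with $\mathbb E|\xi|^2=1$, complex if $G$ is acentric and real if $G$ is centric. Put $\Phi(s)=(s+b)\log(s+b)$ and
$$
\Psi(q)=\mathbb E\big[\Phi(|\xi|^2)-\Phi(1-q+q|\xi|^2)\big],\qquad 0\le q\le1. \tag{2.1}
$$
We will show that $\Psi(q)$ is the information per photon when atoms carrying a share $q$ of the scattering power are already known.

Let $Q(p)$ be the share carried by the heaviest fraction $p$ of the atoms. Formally, $Q(p)$ is the integral over $[0,p]$ of the decreasing rearrangement of $w^2$ under $\mu$. Define
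$$
i(\alpha)=\min_{0\le p\le1}\big\{p+\alpha\Psi(Q(p))\big\}. \tag{2.2}
$$

**Theorem 2.1.** *Consider the model of Section 1.1, with any space group, in the regime (1.4).*

*(a) The mutual information satisfies $I(X;Y)/(KL)\to i(\alpha)$.*

*(b) For all but countably many $\alpha$, the minimum in (2.2) is attained at a single point $p_*$. Whenever it is,*
$$\mathrm{err}\to1-Q(p_*).$$

*(c) In that case $p_*=\mu(W)$ for a set $W$ of the form $\{|w|>\tau\}$ or $\{|w|\ge\tau\}$. If $X'$ is drawn from the posterior law of $X$ given $Y$, then*
$$\mathbb E\min_{g\in D}\|F_{X'^W}-gF_{X^W}\|_\nu^2\to0,$$
*and the estimator $F_{X'^W}$ attains the limit in (b).*

If $|w|=1$ almost surely, then $Q(p)=p$ and the function in (2.2) is strictly concave. Hence $i(\alpha)=\min\{\alpha\Psi(0),1\}$. For $b=0$ we have $\Psi(0)=\mathbb E|\xi|^2\log|\xi|^2$, which gives the following thresholds. Here $\gamma_E$ is Euler's constant.

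**Corollary 2.2.** *In the setting of Theorem 2.1, suppose that $|w|=1$ and $b=0$. Then $\mathrm{err}\to1$ for $\alpha<\alpha_c$ and $\mathrm{err}\to0$ for $\alpha>\alpha_c$, where*
$$
\alpha_c=\frac1{1-\gamma_E}\quad(G\text{ acentric}),\qquad \alpha_c=\frac1{2-\gamma_E-\log2}\quad(G\text{ centric}).
$$

With unequal atoms, the structure may be revealed in stages.

**Example 2.3.** Let $G$ be acentric and $b=0$. Suppose there are two types of atoms, and that the heavy type makes up $1\%$ of the atoms and half of the scattering power. Then
$$i(\alpha)=\min\{\alpha\Psi(0),\ 0.01+\alpha\Psi(1/2),\ 1\},$$
where $\Psi(0)=0.4227\ldots$ and $\Psi(1/2)=0.3177\ldots$. Near $\alpha=0.095$, the heavy atoms become recoverable and the error falls from $1$ to $1/2$. It stays there until $\alpha$ is about $3.12$, and then falls to $0$.

The proof rests on three facts about sparse random crystals.

1. Every part of the crystal has Gaussian structure factors, even if the part is chosen adversarially (Proposition 4.5).
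2. After $o(KL)$ further nats are revealed, *any* side information predicts the intensities exactly as a known part of the crystal would (Proposition 4.6).
3. Two arbitrarily coupled random crystals with nearly equal intensities are nearly equal up to $D$ (Theorem 5.1).

Bendory and Edidin [2] listed several features of the experiment that their noiseless discrete model omits. Theorem 2.1 includes three of them: finite alphabets of atoms, Poisson noise and continuous positions. The following remain outside its scope.

- **Algorithms.** We do not know how to sample the posterior efficiently.
- **Fixed density.** Since $K/N$ may tend to zero arbitrarily slowly, the formulas are accurate to any prescribed tolerance when $K$ is large and $K/N$ is a small enough constant. We do not compute the exact limit at a fixed density.
- **Chemistry.** The atoms are independent and share one form factor. Bonds and other geometric constraints are not modeled.

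## 3. Prior art

Bendory and Edidin [2] conjectured that a generic $K$-sparse signal on $\mathbb Z_N$ is determined by its Fourier magnitudes when $K\le N/2$, under a condition on the difference set of its support. Edidin and Suresh [3] proved an analogue for sparsity in a generic basis. For aperiodic data, uniqueness for collision-free supports is studied in [14], and recovery at sparsity $N^{1/2-\varepsilon}$ in [10].

Local stability estimates appear in [7]. Zhang and Zhang [18] prove local stability on random supports of size $N^{1-\varepsilon}$, and global stability for nonnegative signals within a prescribed random support of size $O(\sqrt N)$. None of these works determines the optimal error under photon noise with unknown support. The proposal to measure the feasibility of photon-limited phase retrieval by mutual information is due to Elser and Eisebitt [5].

Much more is known when the Fourier matrix is replaced by a matrix with independent Gaussian entries. Exact errors at fixed density were found in [1], an all-or-nothing transition for sparse regression in [15], and sharp support recovery bounds for phase retrieval in [16]. The closest result is that of Luneau, Barbier and Macris [12]. For Gaussian matrices, finitely many weights and density $N^{-\lambda}$ with $0<\lambda<1/9$, they obtain a formula of the same shape as (2.2), including the staircase. Their proof uses the randomness of the matrix. Here the measurement functions are deterministic, and one must also rule out unrelated crystals with almost the same intensities.

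Several ideas below are borrowed. The Gaussian law of the structure factors of a whole random crystal is Wilson's [17]. Revealing a little information to simplify a posterior is the pinning method [13]. Using a small sample to confine the rest of a set comes from container arguments [11], and our version resembles the Fourier recycling that crystallographers use to complete a partial structure. Trading data for a decoupled side channel follows the interpolation method [8, 1], with rates chosen by Edmonds' polymatroid argument [4].

## 4. Fragments and their intensities

### 4.1. Preliminaries

#### 4.1.1. Passing to a grid

Let $m$ be the least integer $\ge3\omega R$ for which all $a_\gamma$ lie in $A=(m^{-1}\mathbb Z/\mathbb Z)^d$. Then $G$ acts on $A$, and $|A|=\tilde O(N)$. The frequencies in the support of $\nu$ define distinct nontrivial characters of $A$, and $\max\nu=\tilde O(1/|A|)$.

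We regard $v\in\mathbb R^A$ as a measure, define $F_v$ and $\Lambda_v$ by (1.1), and put $q(v)=\|v\|^2/(rK)$. Parseval's identity gives
$$
\|F_v\|_\nu^2\le\tilde O(1)\,q(v). \tag{4.1}
$$

Let $\mathcal B$ be the set of nonzero matrices of the form $B_\gamma\pm\mathrm{Id}$. Each $B\in\mathcal B$ has fibers of size $O(|A|/m)$ in $A$, as one sees by fixing all coordinates but one. From now on, *orbit* means a $G$-orbit in $A$ with exactly $r$ points. The orbits cover all but $O(|A|/m)$ points.

Round each $t_j$ to the nearest point of $A$, and round each $w_j$ away from zero to a multiple of $1/\omega$. If an orbit receives exactly one rounded point, let $x$ equal the rounded weight on that orbit. Let $x=0$ elsewhere, and put $S=\operatorname{supp}x$. The vector $x^W$ keeps the orbits whose atom has $w_j\in W$.

The values of $x$ on different orbits are independent and identically distributed. An orbit is occupied with probability $\rho=\lambda e^{-\lambda}\le e^{-L}$, where $\lambda=rK/|A|$. Consequently $(1-o(1))K\le\mathbb E|S|/r\le K$, all moments of $|S|/K$ are bounded, and $q(x)\to1$ in $L^2$.

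**Lemma 4.1.** *For every $W$, we have $\mathbb E\|F_{X^W}-F_{x^W}\|_\nu^2\to0$. Moreover, $\mathbb E\Lambda_X(h)^2\le C$ for all $h\ne0$. In particular, $\Lambda_X\approx\Lambda_x$.*

Let $\Gamma$ be the group of maps $t\mapsto\pm t+a$ of $A$. Let $\Xi=\Xi(x)$ be the largest of the numbers
$$
|S\cap gS|\quad(g\in\Gamma\setminus G),\qquad |\{t\in S:Bt=a\}|\quad(B\in\mathcal B,\ a\in A).
$$

**Lemma 4.2.** $\mathbb E\,\Xi^2\le CK^2/\zeta$.

These two lemmas are proved in the appendices.

#### 4.1.2. Fragments and entropy

A *fragment* is a vector $x1_U$, where $U\subset S$ is a random union of orbits. More generally, a random real vector is *admissible* if it is $G$-invariant, is supported on $S$, and takes values in a deterministic set of $\tilde O(1)$ numbers bounded by a constant. These objects may depend on $X$ in any way.

**Lemma 4.3.** *(i) If $v$ is admissible, then $H(v)\le (L/r)\,\mathbb E|\operatorname{supp}v|+\tilde O(K)$.*

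*(ii) If $U,U'\subset S$ are random unions of orbits, then*
$$(L/r)\,\mathbb E|U'\setminus U|\le H(U'\mid U)+\tilde O(K).$$

*Proof.* Put $k=\mathbb E|\operatorname{supp}v|/r\le K$. Subadditivity over orbits and concavity of entropy give
$$H(v)\le k\log(\tilde O(N)/k)\le kL+k\log(K/k)+\tilde O(K),$$
which proves (i).

For (ii), the bound $\rho\le e^{-L}$ gives $H(S)\ge(L/r)\mathbb E|S|$. On the other hand,
$$H(S)\le H(U)+H(U'\mid U)+H(S\setminus(U\cup U')).$$
Apply (i) to the first and last terms. ∎

Part (ii) says that a known fragment does not make the remaining atoms cheaper to describe. The next lemma concerns the peaks of a density map.

**Lemma 4.4.** *Let $f$ be a function of $h$ determined by side information $Z$, with $\mathbb E\|f\|_\nu^2=\tilde O(1)$.*

*(i) There is a fragment $u$, determined by $(x,Z)$, with $H(u\mid Z)=\tilde O(K\sqrt L)$, such that every $v$ supported on $S\setminus\operatorname{supp}u$ satisfies*
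$$|\langle F_v,f\rangle_\nu|\le L^{-1/4}\|v\|_1/K.$$

*(ii) Let $U\subset S$ be a random union of orbits with $H(Z\mid U)=\tilde O(K)$. If $v$ is admissible and vanishes on $U$, then $\mathbb E|\langle F_v,f\rangle_\nu|\to0$.*

*Proof.* Set $\phi_t=\sqrt{rK}\sum_h\nu(h)f(h)e^{2\pi ih\cdot t}$. Then
$$\langle F_v,f\rangle_\nu=\frac1{rK}\sum_tv_t\overline{\phi_t},\qquad \mathbb E\|\phi\|^2=\tilde O(K).$$
The set $\mathcal C=\{t:|\phi_t|\ge L^{-1/4}\}$ is determined by $Z$ and has expected size $\tilde O(K\sqrt L)$. The restriction $u$ of $x$ to the orbits meeting $\mathcal C$ satisfies (i).

In (ii), Lemma 4.3 gives $\mathbb E|\operatorname{supp}u\setminus U|=\tilde O(K/\sqrt L)$. By (4.1) and Cauchy–Schwarz, the part of $v$ on $\operatorname{supp}u$ contributes $\tilde O(L^{-1/4})$. The rest is bounded by (i). ∎

### 4.2. Wilson statistics for arbitrary fragments

**Proposition 4.5.** *(i) If $u$ is admissible, then $\mathbb E\big|\|F_u\|_\nu^2-q(u)\big|\to0$.*

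*(ii) Let $u_1,u_2$ be admissible, and let $\Theta=(\langle u_j,u_k\rangle/(rK))_{j,k}$. Along any subsequence on which $\Theta$ converges in law to $\Theta_\infty$,*
$$\big(\Theta,(F_{u_1}(h),F_{u_2}(h))\big)\ \Rightarrow\ \big(\Theta_\infty,\Theta_\infty^{1/2}(\xi_1,\xi_2)\big),$$
*where $\xi_1,\xi_2$ are independent copies of $\xi$, independent of $\Theta_\infty$.*

*(iii) If $u$ is admissible, then $\Lambda_u(h)$ is uniformly integrable.*

*Proof.* We first compute two sums over orbits $O$:
$$
\sum_OF_{u_j1_O}\overline{F_{u_k1_O}}=\frac1{rK}\sum_{\gamma\in G}\sum_tu_j(t)u_k(t)e^{-2\pi ih\cdot(t-\gamma t)},
$$
$$
\sum_OF_{u_j1_O}F_{u_k1_O}=\frac1{rK}\sum_{\gamma\in G}\sum_tu_j(t)u_k(t)e^{-2\pi ih\cdot(t+\gamma t)}.
$$
The identity contributes $\Theta_{jk}$ to the first sum. The inversion, if present, contributes $\Theta_{jk}$ to the second.

In every other term, each fiber of $t\mapsto t\mp\gamma t$ contains at most $\Xi$ points of $S$. By Parseval's identity, the squared $L^2(\nu)$ norm of such a term is $\tilde O(\Xi|S|/K^2)$. Lemma 4.2 therefore gives
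$$
\sum_OF_{u_j1_O}\overline{F_{u_k1_O}}\approx\Theta_{jk},\qquad \sum_OF_{u_j1_O}F_{u_k1_O}\approx 1_{\{G\text{ centric}\}}\Theta_{jk}. \tag{4.2}
$$

Give the orbits fresh independent uniform signs $\sigma$, and write $u^\pm=(1\pm\sigma)u/2$. We apply Lemma 4.4(ii) with $U=\{t\in S:\sigma_t=1\}$ and $Z=(u_1^+,u_2^+)$. Its hypothesis $H(Z\mid U)=\tilde O(K)$ holds by admissibility.

For (i), take $u_1=u_2=u$, $f=F_{u^+}$ and $v=u^-$. We find that
$$\|F_u\|_\nu^2-\|F_{\sigma u}\|_\nu^2=4\operatorname{Re}\langle F_{u^-},F_{u^+}\rangle_\nu\to0\quad\text{in }L^1.$$
Averaging over $\sigma$ and using (4.2) proves (i).

For (ii), fix $c\in\mathbb C^2$ and $\kappa\in\mathbb R$. Put
$$T_O=\operatorname{Re}\big(c_1F_{u_11_O}(h)+c_2F_{u_21_O}(h)\big),\qquad T=\sum_OT_O,\qquad T'=\sum_O\sigma_OT_O.$$
As a function of $h$, the sum $T+T'$ is determined by $Z$. Also $T-T'=2\operatorname{Re}(c_1F_{u_1^-}+c_2F_{u_2^-})$. Lemma 4.4(ii), with $f=e^{\pm i\kappa(T+T')}$, gives
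$$
\mathbb E\big[\chi(\Theta)(T-T')e^{i\kappa(T+T')}\big]\to0 \tag{4.3}
$$
for every bounded continuous $\chi$.

Let $s^2=s^2(\Theta)$ be the variance of $\operatorname{Re}(c\cdot\Theta^{1/2}(\xi_1,\xi_2))$ for fixed $\Theta$. By (4.2), $\sum_OT_O^2-s^2\to0$ in probability. Since $\max_O|T_O|=O(K^{-1/2})$, we can expand $\prod_O\cos(\kappa T_O)$ and its derivative. This yields, in probability,
$$
\mathbb E_\sigma e^{i\kappa T'}=e^{-\kappa^2s^2/2}+o(1),\qquad \mathbb E_\sigma T'e^{i\kappa T'}=i\kappa s^2e^{-\kappa^2s^2/2}+o(1).
$$

Both $T$ and $T'$ are bounded in $L^2$, by (i). Thus (4.3) passes to any subsequential limit $(\Theta_\infty,T_\infty)$, and shows that
$$\mathbb E\big[(T_\infty-i\kappa s^2)e^{i\kappa T_\infty}\mid\Theta_\infty\big]=0.$$
The conditional characteristic function $\varphi$ of $T_\infty$ therefore satisfies $\varphi'=-\kappa s^2\varphi$. So $T_\infty$ is conditionally a centered Gaussian of variance $s^2$, and the Cramér–Wold theorem gives (ii).

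Finally, along these subsequences the nonnegative variables $\Lambda_u(h)$ converge in law. By (i), their means converge to the mean of the limit. This proves (iii). ∎

### 4.3. What side information reveals

**Proposition 4.6.** *Let $Z$ be side information, and let $u_0$ be a fragment determined by $Z$, possibly zero. There is further side information $Z'$, generated from $(x,Z)$ and fresh randomness, with $H(Z'\mid Z)=o(KL)$ and the following property. The pair $(Z,Z')$ determines a fragment $u$ that extends $u_0$ and satisfies*
$$
\mathbb E[\Lambda_x\mid Z,Z']\approx\Lambda_u+1-q(u). \tag{4.4}
$$

*Proof.* We enlarge the information and the fragment in rounds. Let $\mathcal F$ be the current information and $u$ the current fragment. Define
$$
\Delta=\mathbb E\sum_h\nu(h)\,\Big|\mathbb E\big[\Lambda_x(h)-\Lambda_u(h)-q(x)+q(u)\mid\mathcal F\big]\Big|.
$$
We show that if $\Delta$ is large, a cheap round finds many new atoms.

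Let $\psi(h)$ be the sign of the conditional expectation above, and put
$$k(a)=\sum_h\nu(h)\psi(h)\cos(2\pi h\cdot a).$$
Let $M$ be the symmetric matrix with $M_{st}=k(s-t)$ for $s\ne t$ and zero diagonal. It is determined by $\mathcal F$. Since $\max\nu=\tilde O(1/|A|)$, both $\|M\|$ and $\sum_ak(a)^2$ are $\tilde O(1)$. With $v=x-u$ and $\phi=M(x+u)$,
$$
rK\Delta=\mathbb E\big[\langle x,Mx\rangle-\langle u,Mu\rangle\big]=\mathbb E\langle v,\phi\rangle. \tag{4.5}
$$

Put $\theta=\zeta^{-1/4}$. Let $x'$ keep each orbit of $x$ independently with probability $\theta$, and set $\phi'=M(x'/\theta+u)$. Then $\mathbb E\|\phi'\|^2=\tilde O(K/\theta)$. Given $(x,\mathcal F)$, the vector $\phi'$ has mean $\phi$. Summing its variances over $S$ gives
$$
\mathbb E\sum_{t\in S}(\phi'_t-\phi_t)^2\le\frac C\theta\,\mathbb E\sum_{a\ne0}k(a)^2\,|S\cap(S+a)|=\tilde O(\mathbb E\,\Xi/\theta)=\tilde O(K\zeta^{-1/4}). \tag{4.6}
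$$

Reveal $x'$. This determines the union $\mathcal C$ of the orbits that meet $\{t:|\phi'_t|\ge\theta\}$, and $\mathbb E|\mathcal C|=\tilde O(K\theta^{-3})$. Next reveal $x$ on $\mathcal C$, and put $u_{\rm new}=u+v1_{\mathcal C}$. By Lemma 4.3(i) and $L\ge\zeta$, the entropy added in this round is at most
$$\theta KL+\tilde O(K\theta^{-3})=\tilde O(\theta KL).$$

Now split
$$
\langle v,\phi\rangle=\langle v1_{\mathcal C},\phi\rangle+\langle v1_{\mathcal C^c},\phi'\rangle+\langle v1_{\mathcal C^c},\phi-\phi'\rangle.
$$
For the first term, use $\mathbb E\|\phi\|^2=\tilde O(K)$. The second is at most $\theta\|x\|_1$. For the third, use (4.6). With (4.5) and Cauchy–Schwarz, we obtain
$$
\Delta\le\tilde O(1)\big(\mathbb Eq(u_{\rm new})-\mathbb Eq(u)\big)^{1/2}+\tilde O(\zeta^{-1/8}),
$$
with constants that do not depend on the round.

As long as $\Delta\ge1/\omega$, each round increases $\mathbb Eq(u)$ by at least $\omega^{-O(1)}$. Since $\mathbb Eq(u)\le C$, we reach $\Delta<1/\omega$ after $\tilde O(1)$ rounds. The total entropy added is $\tilde O(\theta KL)=o(KL)$. As $q(x)\to1$ in $L^1$, (4.4) follows. ∎

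**Corollary 4.7.** *If $Z$ determines a fragment $u_0$ and $H(Z\mid u_0)=o(KL)$, then*
$$\mathbb E[\Lambda_x\mid Z]\approx\Lambda_{u_0}+1-q(u_0).$$

*Proof.* Take $Z'$ and $u$ from Proposition 4.6. Since $H(u_0\mid\operatorname{supp}u_0)=\tilde O(K)$, we have $H(u\mid\operatorname{supp}u_0)=o(KL)$. Lemma 4.3(ii) gives $\mathbb Eq(u-u_0)\to0$, and Proposition 4.5(i) then gives $\Lambda_u\approx\Lambda_{u_0}$. Substitute this in (4.4) and take the conditional expectation given $Z$. ∎

## 5. Uniqueness up to intrinsic symmetries

If $\mu(W)>0$, then $x^W$ is again independent and identically distributed over orbits. The arguments of Section 4 apply to it after replacing $K$ by $\mu(W)K$ and rescaling the weights by a constant. Thus the next theorem also holds with $x^W$ in place of $x$.

**Theorem 5.1.** *Let $y$ have the same law as $x$, with an arbitrary coupling. If $\Lambda_x\approx\Lambda_y$, then*
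$$\mathbb E\min_{g\in D}\|F_x-gF_y\|_\nu^2\to0.$$

*Proof.* Let $T=\operatorname{supp}y$. Give the orbits independent uniform signs $\sigma$, independent of $(x,y)$. Put $z=\sigma y$ and $y^\pm=(y\pm z)/2$.

**Step 1: each half of $y$ is matched by a fragment of $x$.** Apply Proposition 4.6 to $x$ with side information $y^+$, obtaining $Z'$ and $u^+$. Corollary 4.7, applied to $y$, gives
$$\mathbb E[\Lambda_y\mid y^+,Z']\approx\Lambda_{y^+}+\tfrac12.$$
Compare this with (4.4), using $\Lambda_x\approx\Lambda_y$, and repeat the argument for $y^-$. We get fragments $u^\pm$ of $x$ with
$$
\Lambda_{u^\pm}-q(u^\pm)\approx\Lambda_{y^\pm}-\tfrac12. \tag{5.1}
$$

**Step 2: these fragments nearly partition $x$.** Let $\Theta_\infty$ be a subsequential limit of the normalized Gram matrix of $(u^+,u^-)$. Its entries lie in $[0,1]$. The corresponding limit for $(y^+,y^-)$ is $\frac12\mathrm{Id}$.

Proposition 4.5(ii) describes the joint limiting law of each side of (5.1), and these laws must agree. Their second and fourth moments give $\mathbb E(\Theta_\infty)_{jj}^2=1/4$ and $\mathbb E(\Theta_\infty)_{jj}^4=1/16$. Hence $(\Theta_\infty)_{jj}=1/2$ almost surely.

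Let $\beta=\operatorname{Var}|\xi|^2$, so that $\beta=1$ in the acentric case and $\beta=2$ in the centric case. The mixed moment gives $\beta\,\mathbb E(\Theta_\infty)_{12}^2=0$. It follows that $\mathbb Eq(x-u^+-u^-)\to0$.

Put $v=u^+-u^-$, and note that $|v_t|\le|x_t|$. Subtract the two relations in (5.1) and use Proposition 4.5(i). This gives
$$
P:=\operatorname{Re}(F_x\overline{F_v})\ \approx\ P':=\operatorname{Re}(F_y\overline{F_z}). \tag{5.2}
$$
Moreover, $P'=\Lambda_{y^+}-\Lambda_{y^-}$ converges in law to $(|\xi_1|^2-|\xi_2|^2)/2$, whose second moment is $\beta/2$.

**Step 3: return to real space.** Choose $\epsilon\to0$ slowly enough that the event
$$
\mathcal E=\{\Xi(x),\Xi(y)\le K\zeta^{-1/3},\ \ |S|\le2rK,\ \ q(x),q(y)\le1+\epsilon\}
$$
has probability tending to one. Fix $J>1$. On $\mathcal E$, let $\Omega=\{h:|F_x(h)|,|F_y(h)|\le J\}$. Off $\mathcal E$, let $\Omega=\emptyset$. Then $\mathbb P(h\notin\Omega)\le C/J^2+o(1)$.

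By (5.2) and Proposition 4.5(iii), $(P-P')1_\Omega\to0$ in $L^2$. Also
$$\mathbb EP'^21_\Omega\ge\mathbb E\min(P'^2,J)-J\,\mathbb P(h\notin\Omega).$$
Therefore
$$
\liminf\ \frac2\beta\,\mathbb E\sum_{h\in\Omega}\nu(h)P(h)P'(h)\ge1-\epsilon_J, \tag{5.3}
$$
where $\epsilon_J\to0$ as $J\to\infty$.

For $g\in\Gamma$, write $(gy)_t=y_{g^{-1}t}$ and set
$$c(g)=\operatorname{Re}\sum_{h\in\Omega}\nu(h)F_x(h)\overline{F_{gy}(h)}.$$
These numbers depend only on $(x,y)$. By Parseval's identity, $\sum_gc(g)^2=\tilde O(1)$ for fixed $J$.

We have
$$2PP'=\operatorname{Re}\big(F_x\overline{F_y}\cdot\overline{F_v}F_z\big)+\operatorname{Re}\big(F_xF_y\cdot\overline{F_vF_z}\big).$$
Expand $\overline{F_v}F_z$ as a sum over translations, and $\overline{F_vF_z}$ as a sum over reflections. The result is
$$
\frac2\beta\sum_{h\in\Omega}\nu(h)P(h)P'(h)=\frac1{rK}\sum_{g\in\Gamma_0}c(g)\langle v,gz\rangle. \tag{5.4}
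$$
In the acentric case, $\Gamma_0=\Gamma$. In the centric case $y$ and $z$ are even, so the reflections repeat the terms of the translations, and $\Gamma_0$ is the group of translations. In both cases $\Gamma_0\cap G$ is trivial.

**Step 4: one symmetry dominates.** Put $\eta=\zeta^{-1/8}$. Call $g\in\Gamma_0$ *large* if $|S\cap gT|\ge\eta K$, and *small* otherwise.

For a given point $s$ and orbit $O$, at most $2r$ elements $g$ satisfy $g^{-1}s\in O$. Averaging over the signs gives
$$
\mathbb E_\sigma\Big\|1_S\sum_{g\text{ small}}c(g)\,gz\Big\|^2\le C\sum_{g\text{ small}}c(g)^2|S\cap gT|=\tilde O(\eta K).
$$
Since $|v|\le|x|$, Cauchy–Schwarz shows that the small elements contribute $o(1)$ to the expectation of (5.4).

On $\mathcal E$, any two of the sets $gT$, $g\in\Gamma_0$, share at most $K\zeta^{-1/3}$ points. The same holds for the sets $g^{-1}S$. There are fewer than $\lceil3r/\eta\rceil$ large elements. Otherwise, inclusion–exclusion applied to that many sets $S\cap gT$ would give $|S|\ge(3r-o(1))K$, because $\eta^{-2}\zeta^{-1/3}\to0$.

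The same bound on intersections gives
$$
\sum_{g\text{ large}}\|x1_{gT}\|^2\le\|x\|^2+o(K),\qquad \sum_{g\text{ large}}\|y1_{g^{-1}S}\|^2\le\|y\|^2+o(K).
$$
Since $|\langle v,gz\rangle|\le\|x1_{gT}\|\,\|y1_{g^{-1}S}\|$, it follows that
$$\sum_{g\text{ large}}|\langle v,gz\rangle|\le(1+o(1))rK\quad\text{on }\mathcal E.$$
By (5.3) and (5.4), $\liminf\mathbb E\max_g|c(g)|\ge1-\epsilon_J$.

Removing the restriction to $\Omega$ changes every $c(g)$ by at most $\sum_{h\notin\Omega}\nu(h)|F_x(h)F_y(h)|$. By Proposition 4.5(iii), the upper limit of the expectation of this sum tends to zero as $J\to\infty$. Hence
$$\liminf\mathbb E\max_g|\operatorname{Re}\langle F_x,F_{gy}\rangle_\nu|\ge1.$$
Since $\mathbb E\|F_x\|_\nu^2=\mathbb E\|F_y\|_\nu^2\to1$, the theorem follows. ∎

## 6. The optimal error

In this section we prove Theorem 2.1.

### 6.1. Preliminaries

#### 6.1.1. The variational problem

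The function $\Psi$ is continuous and strictly concave. By Jensen's inequality it is largest at $0$, so it is strictly decreasing. We extend it by constants outside $[0,1]$. The function $Q$ is continuous and strictly increasing.

The function $i$ is concave, and each minimizer $p$ in (2.2) yields the supergradient $\Psi(Q(p))$. Thus the minimizer is unique for all but countably many $\alpha$. When it is unique, the minimizers for nearby values of $\alpha$ converge to it, and
$$
i'(\alpha)=\Psi(q_*),\qquad q_*:=Q(p_*). \tag{6.1}
$$

Every $p$ lies in an interval $[\mu(|w|>\tau),\mu(|w|\ge\tau)]$. On such an interval $Q$ is affine, so the objective in (2.2) is strictly concave. Every minimizer is therefore an endpoint. That is, it equals $\mu(W)$ for a set $W$ as in Theorem 2.1(c), and then $Q(\mu(W))=\int_Ww^2d\mu$.

#### 6.1.2. The information in a photon

Let $Y^s$ denote the counts (1.2) with $n=sKL$. Separate exposures are independent given $X$, and their sum is a sufficient statistic for them. For side information $Z$, put
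$$
\mathcal R(Z)=\mathbb E\sum_h\nu(h)\Big[\Phi(\Lambda_X(h))-\Phi\big(\mathbb E[\Lambda_X(h)\mid Z]\big)\Big].
$$
By Jensen's inequality, $\mathcal R$ decreases when information is added.

We use the following identity for Poisson channels [9]. Let $V_1,\dots,V_k$ be nonnegative and square integrable. Given $V$, let the entries of $N^s$ be independent Poisson variables with means $sV_j$. Then
$$I(V;N^\delta)=\int_0^\delta\sum_j\mathbb E\big[V_j\log V_j-\bar V_j^s\log\bar V_j^s\big]\,ds,\qquad \bar V_j^s=\mathbb E[V_j\mid N^s].$$
Apply this conditionally on $Z$. If $Y^\delta$ is independent of $Z$ given $X$, we obtain
$$
\delta\,\mathcal R(Z,Y^\delta)\le\frac{I(X;Y^\delta\mid Z)}{KL}\le\delta\,\mathcal R(Z). \tag{6.2}
$$

**Lemma 6.1.** *If $\mathbb E[\Lambda_x\mid Z]\approx\Lambda_u+1-q(u)$ for a fragment $u$, then $\mathcal R(Z)=\mathbb E\Psi(q(u))+o(1)$.*

*Proof.* Pass to a subsequence on which $q(u)\Rightarrow q\in[0,1]$. By Lemma 4.1 and Proposition 4.5,
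$$\Lambda_X(h)\Rightarrow|\xi|^2,\qquad \mathbb E[\Lambda_X(h)\mid Z]\Rightarrow1-q+q|\xi|^2,$$
with $\xi$ independent of $q$. Both sequences are bounded in $L^2$ by Lemma 4.1, so the expectations of $\Phi$ converge. ∎

### 6.2. The mutual information

**Upper bound.** Let $p=\mu(W)$ be a minimizer, as in Section 6.1.1. Lemma 4.3(i), Corollary 4.7 and Lemma 6.1 give
$$
H(x^W)\le(p+o(1))KL,\qquad \mathcal R(x^W)\to\Psi(Q(p)). \tag{6.3}
$$
By (6.2),
$$I(X;Y)\le H(x^W)+I(X;Y\mid x^W)\le(i(\alpha)+o(1))KL.$$

**Lower bound.** We exchange photons for direct hints about the atoms, at rates chosen so that the hints are never more informative.

*Choice of rates.* Let $\mathcal L$ be the set of rounded weights of positive probability. Write $\mu_a$ for the probability of $a\in\mathcal L$, and put $e_a=\mu_aa^2/\sum_{a'}\mu_{a'}a'^2$. The set function
$$f(E)=\alpha\Psi\Big(1-\sum_{a\in E}e_a\Big),\qquad E\subset\mathcal L,$$
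is nonnegative and submodular, with $f(\emptyset)=0$.

Choose $s\in[0,1]^{\mathcal L}$ to maximize $\bar s=\sum_a\mu_as_a$, subject to $\sum_{a\in E}\mu_as_a\le f(E)$ for all $E$. By submodularity, the sets at which equality holds are closed under union. Let $E_0$ be the largest such set. Maximality forces $s_a=1$ outside $E_0$, so
$$
\bar s=\sum_{a\notin E_0}\mu_a+\alpha\Psi\Big(\sum_{a\notin E_0}e_a\Big)\ge i(\alpha)-o(1). \tag{6.4}
$$
Here we used that a fraction $p$ of the atoms carries a share at most $Q(p)+O(1/\omega)$ after rounding.

For all $z\in[0,1]^{\mathcal L}$, we also have
$$
\sum_a\mu_as_az_a\le\alpha\Psi\Big(1-\sum_ae_az_a\Big). \tag{6.5}
$$
Indeed, the right side minus the left side is concave in $z$, and it is nonnegative at the vertices of the cube.

*Hints.* Fix an integer $\ell$. A *hint* is a family $V=(V_a)_{a\in\mathcal L}$ of sets of orbits. The set $V_a$ contains every orbit on which $x=a$, and each other orbit independently with probability $e^{-s_aL/\ell}$.

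Let $Z_{j,k}$ consist of $j$ exposures $Y^{\alpha/\ell}$ and $k$ hints, all independent given $X$. Put $I_{j,k}=I(X;Z_{j,k})/(KL)$. We must bound $I_{\ell,0}$ from below.

First consider hints alone. For $k\le\ell$, the intersection of the $k$ copies of $V_a$ has expected size $\tilde O(Ke^{(1-s_ak/\ell)L})$. Given this intersection, the set $\{x=a\}$ has entropy at most
$$K\mu_a\big[(1-s_ak/\ell)L+\log(\tilde O(1)/\mu_a)\big],$$
by the calculation in Lemma 4.3(i). Sum over $a$ and use $H(x)\ge(1-o(1))KL$. This gives
$$
I_{j,k}\ge I_{0,k}\ge(k/\ell)\,\bar s-o(1). \tag{6.6}
$$

*Comparison.* Fix $j\ge1$ and $k$. Apply Proposition 4.6 to $Z=Z_{j,k}$, obtaining $Z'$ and $u$. By (6.2) and Lemma 6.1,
$$
I_{j,k}-I_{j-1,k}\ge\frac\alpha\ell\mathcal R(Z)\ge\frac\alpha\ell\mathcal R(Z,Z')=\frac\alpha\ell\,\mathbb E\Psi(q(u))-o(1). \tag{6.7}
$$

Let $n_a$ count the orbits on which $x=a$ and $u=0$. The relative entropy of a hint for $x$ with respect to a hint for $u$ equals $(L/\ell)\sum_as_an_a$. Since $(Z,Z')$ determines $u$, a fresh hint $V$ satisfies
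$$
I(X;V\mid Z)\le H(Z'\mid Z)+I(X;V\mid Z,Z')\le o(KL)+\frac L\ell\,\mathbb E\sum_as_an_a.
$$

Put $z_a=\min(1,n_a/(K\mu_a))$. The number $n_a$ is bounded by a binomial variable of mean at most $K\mu_a$. Hence
$$\mathbb E\sum_a(n_a-K\mu_az_a)=\tilde O(\sqrt K)=o(K).$$
Also $\sum_ae_az_a\le q(x)-q(u)$, since the weights were rounded away from zero. Thus (6.5) yields
$$
I_{j,k+1}-I_{j,k}\le\frac\alpha\ell\,\mathbb E\Psi(q(u))+o(1).
$$
Together with (6.7), this shows that
$$
I_{j,k}\ge\tfrac12(I_{j-1,k}+I_{j,k+1})-o(1). \tag{6.8}
$$

Start a random walk at $(j,k)=(\ell,0)$. At each step, decrease $j$ or increase $k$, with equal probability. Stop when $j=0$ or $k=\ell$, which takes at most $2\ell$ steps.

In a sequence of fair coin tosses, the number of tails before the $\ell$-th head has mean $\ell$ and variance $2\ell$. So the final value of $k$ has mean at least $\ell-\sqrt{2\ell}$. By (6.8), (6.6) and (6.4),
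$$\liminf I_{\ell,0}\ge\big(1-\sqrt{2/\ell}\big)\,i(\alpha).$$
Letting $\ell\to\infty$ proves Theorem 2.1(a). ∎

### 6.3. Impossibility results

Assume from now on that $p_*$ is unique. We show that no estimator has limiting error below $1-q_*$. It suffices to consider estimators $\widehat F$ with error $\varepsilon\le2$.

Let $g$ attain the minimum in (1.3), and round its translation part to $A$. The rounding changes $gF_X$ by $O(\|F_X\|_\nu/\omega)$ in norm. Thus $f=g^{-1}\widehat F$ satisfies
$$\mathbb E\|f-F_x\|_\nu^2\le\varepsilon+o(1).$$
It is determined by $(Y,g)$, and $H(g)\le\log(4|A|)=o(KL)$.

Let $u_0$ be the fragment given by Lemma 4.4(i). Then $H(u_0\mid Y,g)=o(KL)$ and $\mathbb E|\langle F_{x-u_0},f\rangle_\nu|\to0$. By Proposition 4.5(i),
$$
\varepsilon\ge1-2\,\mathbb E\operatorname{Re}\langle F_{u_0},f\rangle_\nu+\mathbb E\|f\|_\nu^2-o(1)\ge1-\mathbb Eq(u_0)-o(1). \tag{6.9}
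$$

Apply Proposition 4.6 to $Z=(Y,g,u_0)$, obtaining $Z'$ and a fragment $u$ that extends $u_0$. Take a fresh exposure $Y^\delta$. Since $H(Z,Z'\mid Y)=o(KL)$, part (a), (6.2) and Lemma 6.1 give
$$
i(\alpha+\delta)-i(\alpha)=\frac{I(X;Y^\delta\mid Y)}{KL}+o(1)\le\delta\,\mathbb E\Psi(q(u))+o(1)\le\delta\,\Psi(\mathbb Eq(u_0))+o(1).
$$
The last step uses that $\Psi$ is decreasing and concave on $[0,1]$, and that $q(u_0)\le q(u)\le q(x)\to1$.

Pass to the limit, and then let $\delta\to0$. By (6.1), $\Psi(q_*)\le\Psi(\limsup\mathbb Eq(u_0))$. Hence $\limsup\mathbb Eq(u_0)\le q_*$, and (6.9) gives $\liminf\mathrm{err}\ge1-q_*$. ∎

### 6.4. Signal recovery

If $p_*=0$, the zero estimator suffices. Otherwise, let $W$ be the set associated with $p_*$. We claim that
$$
\mathcal R(x^W),\quad\mathcal R(Y)\quad\text{and}\quad\mathcal R(Y,x^W)\quad\text{all tend to }\Psi(q_*). \tag{6.10}
$$
The first limit is (6.3). For the second, (6.2) places $\mathcal R(Y)$ between the forward and backward difference quotients of $s\mapsto I(X;Y^s)/(KL)$ at $\alpha$. Now use part (a) and (6.1).

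For the third, we have $\mathcal R(Y,x^W)\le\mathcal R(x^W)$. Conversely, (6.2) gives
$$
\frac{I(X;Y^{\alpha+\delta})}{KL}\le\frac{H(x^W)}{KL}+\alpha\mathcal R(x^W)+\delta\,\mathcal R(Y,x^W).
$$
By (6.3), this implies $\liminf\mathcal R(Y,x^W)\ge(i(\alpha+\delta)-i(\alpha))/\delta$. Letting $\delta\to0$ proves (6.10).

For any $Z$ and $Z'$, put $a=b+\mathbb E[\Lambda_X\mid Z,Z']$ and $a'=b+\mathbb E[\Lambda_X\mid Z]$. Then
$$
\mathcal R(Z)-\mathcal R(Z,Z')=\mathbb E\sum_h\nu(h)\Big[a\log\frac a{a'}-a+a'\Big]\ge\mathbb E\|\sqrt a-\sqrt{a'}\|_\nu^2.
$$
If the left side tends to zero, Cauchy–Schwarz gives $a\approx a'$. Hence (6.10) and Corollary 4.7 imply
$$
\mathbb E[\Lambda_X\mid Y]\approx\mathbb E[\Lambda_X\mid Y,x^W]\approx\mathbb E[\Lambda_X\mid x^W]\approx\Lambda_{x^W}+1-q_*.
$$
So $\Lambda_{x^W}$ is asymptotically a function of the data.

Let $X'$ be a posterior sample, with grid vector $x'$. The pair $(X',Y)$ has the same law as $(X,Y)$, so $\Lambda_{x'^W}\approx\Lambda_{x^W}$. Theorem 5.1 and Lemma 4.1 give
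$$\mathbb E\min_{g\in D}\|F_{X'^W}-gF_{X^W}\|_\nu^2\to0.$$
Finally, $\mathbb E\|F_X-F_{X^W}\|_\nu^2\to1-q_*$, by Lemma 4.1 and Proposition 4.5(i). The triangle inequality shows that $F_{X'^W}$ has error at most $1-q_*+o(1)$. Fixing the best value of the sampler's random seed gives a deterministic estimator with no larger error. This completes the proof of Theorem 2.1. ∎

## 7. The discrete model

The proof also covers the discrete setting of [2], in any fixed dimension.

**Theorem 7.1.** *Let $N=m^d$, and let $X\in\mathbb R^{\mathbb Z_m^d}$ have independent entries with law $(1-K/N)\delta_0+(K/N)\mu$. Let $F_X$ be its discrete Fourier transform divided by $\sqrt K$. Let $\nu\le C_0/N$ be a probability measure on the nonzero frequencies, and let $D$ be generated by cyclic shifts, reflection and sign change. With data (1.2), in the regime (1.4), the conclusions of Theorem 2.1 hold with complex $\xi$.*

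*Proof.* Take $G$ trivial and $A=\mathbb Z_m^d$, and round only the weights. For $h\ne0$, both $F_X(h)$ and $F_{X^W}(h)-F_{x^W}(h)$ have mean zero and are sums of independent terms of size $O(K^{-1/2})$. Their variances are $O(1)$ and $O(\omega^{-2})$, respectively. This gives Lemma 4.1. The other properties of the grid model hold with $\rho=e^{-L}$, and the rest of the proof is unchanged. ∎

## Appendix A. Proof of Lemma 4.1

For $h\ne0$, the variable $F_X(h)$ is a sum over a Poisson process of total intensity $K$. Its terms have mean zero and size $O(K^{-1/2})$. Its cumulants of order at most four are therefore bounded, and $\mathbb E\Lambda_X(h)^2\le C$.

Let $\tilde x$ be obtained from $X^W$ by rounding every pair $(t_j,w_j)$ and discarding nothing. For $h$ in the support of $\nu$, the difference $F_{X^W}(h)-F_{\tilde x}(h)$ is a Poisson sum with terms of size
$$O\big(K^{-1/2}(R/m+1/\omega)\big)=O(K^{-1/2}/\omega).$$
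It has mean zero, because $B_\gamma^{\mathsf T}h$ is nonzero modulo $m$. Its second moment is thus $O(\omega^{-2})$.

The vector $\tilde x-x^W$ comes from orbits that receive at least two points, and from the $O(|A|/m)$ points outside the orbits. Hence
$$\mathbb E\|\tilde x-x^W\|^2\le C(|A|\lambda^2+\lambda|A|/m)\le CK(\lambda+1/m).$$
Since $\lambda\le e^{-L}$ and $m\ge e^{L/d}$, inequality (4.1) completes the proof. ∎

## Appendix B. Proof of Lemma 4.2

Put $j=\lceil K/\sqrt\zeta\rceil\ge\sqrt K$. A fiber $\{Bt=a\}$ meets $O(|A|/m)$ orbits. The probability that $j$ of them are occupied is at most
$$(CK/(mj))^j\le m^{-j/2},$$
because $m\ge e^{L/d}$. There are $O(m^d)$ fibers. Thus, with probability at least $1-e^{-\sqrt K}$, every fiber contains at most $rj$ points of $S$.

Let $g\in\Gamma\setminus G$. For each $\gamma\in G$, the set $\{t:gt=\gamma t\}$ is empty or is one of these fibers. On the event above, at most $r^2j$ points $t\in S$ have $gt$ in the same orbit as $t$.

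To count the other points, join two distinct orbits if $g$ maps a point of one into the other. This graph has at most $|A|$ edges and maximum degree at most $2r$. Suppose that more than $Cj$ points $t\in S$ have $gt$ in a different occupied orbit, with $C$ large. A greedy choice then gives $j$ disjoint edges with both ends occupied. This has probability at most
$$
\binom{|A|}j\rho^{2j}\le(C\rho\sqrt\zeta)^j\le e^{-jL/2}.
$$
There are at most $2|A|=\tilde O(Ke^L)$ choices of $g$. A union bound gives $\mathbb P(\Xi>Cj)\le2e^{-\sqrt K}$. Since $\Xi\le|S|$ and $\mathbb E|S|^4\le CK^4$,
$$\mathbb E\,\Xi^2\le Cj^2+CK^2e^{-\sqrt K/2}\le CK^2/\zeta.\qquad∎$$

## References

[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, Proc. Natl. Acad. Sci. USA 116 (2019).

[2] T. Bendory and D. Edidin, *Toward a mathematical theory of the crystallographic phase retrieval problem*, SIAM J. Math. Data Sci. 2 (2020); arXiv:2002.10081.

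[3] D. Edidin and A. Suresh, *The generic crystallographic phase retrieval problem*, arXiv:2307.06835.

[4] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

[5] V. Elser and S. Eisebitt, *Uniqueness transition in noisy phase retrieval*, New J. Phys. 13 (2011).

[6] V. Elser, T.-Y. Lan and T. Bendory, *Benchmark problems for phase retrieval*, SIAM J. Imaging Sci. 11 (2018).

[7] S. Ghosh and P. Rigollet, *Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem*, Found. Comput. Math. 23 (2023).

[8] F. Guerra and F. L. Toninelli, *The thermodynamic limit in mean field spin glass models*, Comm. Math. Phys. 230 (2002).

[9] D. Guo, S. Shamai and S. Verdú, *Mutual information and conditional mean estimation in Poisson channels*, IEEE Trans. Inform. Theory 54 (2008).

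[10] K. Jaganathan, S. Oymak and B. Hassibi, *Sparse phase retrieval: uniqueness guarantees and recovery algorithms*, IEEE Trans. Signal Process. 65 (2017).

[11] D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math. 41 (1982).

[12] C. Luneau, J. Barbier and N. Macris, *Information theoretic limits of learning a sparse rule*, NeurIPS 2020; arXiv:2006.11313.

[13] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008).

[14] J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, *Phase retrieval for sparse signals: uniqueness conditions*, arXiv:1308.3058.

[15] G. Reeves, J. Xu and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, COLT 2019.

[16] L. V. Truong and J. Scarlett, *Support recovery in the phase retrieval model: information-theoretic fundamental limits*, arXiv:1901.10647.

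[17] A. J. C. Wilson, *The probability distribution of X-ray intensities*, Acta Cryst. 2 (1949).

[18] R. Zhang and H. Zhang, *Stability of sparse crystallographic phase retrieval*, arXiv:2611.40405.
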